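# Sliding Mode Control for a Parabolic–Elliptic System with a Weight that Vanishes at the Actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the boundary relay $-K\operatorname{sign}\langle\psi,u\rangle$ for a parabolic–elliptic system with a matched disturbance $d$, when the weight $\psi$ vanishes to order $p$ at the actuator. For $0<p<2$ and $K$ large compared with the initial state, exact sliding still occurs on any prescribed interval $[\tau,T]$, provided $\|d\|_\infty/K$ is below a threshold $\kappa(p)$ that depends on $p$ alone. For minimum-phase weights, sliding is permanent and the state decays exponentially. We prove that $1/\kappa(p)-1$ is comparable to $p\,4^{-1/p}/(2-p)$, that $2/3\le\kappa(1)<4/5$, and that $\kappa(p)\sim7\zeta(3)(2-p)/\pi^2$ as $p\to2$. For $p\ge2$, compactly supported weights included, no positive ratio is tolerated, under a nondegeneracy condition that holds for nonnegative weights and positive coupling.

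## 1. Introduction

Parabolic–elliptic systems couple a diffusing quantity to a field that adjusts instantly, as in models of chemotaxis and batteries. The coupling can destabilize the diffusion. When a disturbance enters with the boundary input, sliding mode control is a natural remedy.

Labbadi and Lamrani (2025) apply a relay at $x=1$, driven by $s=\int_0^1\psi u\,dx$. They suggest smooth, compactly supported weights $\psi$, but their reaching theorem assumes $\psi(1)\ne0$. Balogoun, Marx and Plestan (2022) rely on the same condition in abstract form. It makes the control appear in $\dot s$. This raises a question: **how fast may the weight vanish at the actuator, and how much extra gain does that cost?**

A zero of order $p<2$ gives $s$ the fractional relative degree $1+p/2$. For integer relative degree, the role of the value two in relay loops goes back to Anosov (1959). Frequency-domain studies of relay loops address finite-time convergence (Boiko, 2011) and limit cycles of fractional plants (Yüce, Tan and Atherton, 2019). The closest finite-time result known to us is that of Muñoz-Vázquez, Parra-Vega and Sánchez-Orta (2016), who use a fractional integral of $\operatorname{sign}s$ restarted at each zero of $s$. Here the memory belongs to the plant and cannot be reset. Like Polyakov (2025), we work with a scalar input–output equation.

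The contributions are as follows.

1. We prove finite-time sliding for every order $0<p<2$, for gains large compared with the initial state.
2. We show that the tolerated ratio $\|d\|_\infty/K$ depends only on $p$. We find the extra gain up to an absolute factor, and with the exact constant as $p\to2$.
3. We show that this robustness is lost for nondegenerate weights of order $p\ge2$.

## 2. Problem Statement

Let $\gamma>0$ and $\rho,\alpha,\beta\in\mathbb R$. Consider, on $x\in(0,1)$,
$$
\begin{aligned}
&u_t=u_{xx}-\rho u+\alpha v,\qquad 0=v_{xx}-\gamma v+\beta u,\\
&u_x(0,t)=v_x(0,t)=v_x(1,t)=0,\qquad u_x(1,t)=w(t):=\omega(t)+d(t),
\end{aligned}\tag{1}
$$
with $d\in L^\infty(0,\infty)$ and the relay
$$
\omega\in-K\operatorname{Sign}(s),\qquad s=\langle\psi,u\rangle,\qquad \operatorname{Sign}(0)=[-1,1].\tag{2}
$$
Unmarked norms and inner products are those of $L^2(0,1)$.

Eliminating $v$ gives $\dot u=Au+Bw$, where $B$ is the Dirac mass at $1$. The operator $A$ has eigenfunctions $e_0=1$, $e_n=\sqrt2\cos n\pi x$ and eigenvalues
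$$
\lambda_n=-n^2\pi^2-\rho+\frac{\alpha\beta}{\gamma+n^2\pi^2}.
$$
A *solution* is a mild solution that satisfies (2) almost everywhere. Solutions exist for all time and all $u_0\in L^2$, by the regularization argument of Labbadi and Lamrani (2025), which needs only $\psi\in L^2$. We do not assume uniqueness.

A weight has **order $p$** if $\psi(x)=(1-x)^ph(x)$, with $h$ Hölder continuous and $h(1)>0$.

A ratio $\theta\ge0$ is **admissible** for $\psi$ if, for all $0<\tau<T<\infty$, there is $C$ such that every solution satisfies
$$
\|d\|_\infty\le\theta K,\quad K\ge C\|u_0\|\quad\Longrightarrow\quad s=0\ \text{ on }[\tau,T].\tag{3}
$$
The classical gain condition $K>\|d\|_\infty$ corresponds to all ratios $\theta<1$.

The weight is **minimum phase** if, for $\operatorname{Re}\lambda\ge0$, the equations $(\lambda-A)\phi=Bw_0$ and $\langle\psi,\phi\rangle=0$ force $(\phi,w_0)=0$.

## 3. Main results

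### 3.1 Robust stabilization

**Theorem 1.** *For each $p\in(0,2)$ there is $\kappa(p)\in(0,1)$, independent of $h,\rho,\alpha,\beta,\gamma$, such that the following hold for every weight of order $p$.*

*i) Every $\theta<\kappa(p)$ is admissible, and no $\theta>\kappa(p)$ is.*

*ii) Fix a modulus of continuity $\varpi$. Among disturbances with $|d(t)-d(t')|\le K\varpi(|t-t'|)$, every $\theta<1$ is admissible.*

*iii) If $\psi$ is minimum phase, then for $\theta<\kappa(p)$, and in case ii), one may take $T=\infty$ in (3). The states $u$ and $v$ then decay exponentially in $L^2$.*

### 3.2 The disturbance margin

Put $r=1+p/2$ and define
$$
P(t)=4\sum_{n\ge1\text{ odd}}\frac{\sin(n\pi t-\pi r/2)}{(n\pi)^{1+r}},\qquad
\bar\kappa(p)=\frac{|P(0)|}{\|P\|_\infty},\qquad
E(p)=\frac{2p\,4^{-1/p}}{2-p}.
$$
We say that the loop **oscillates at ratio $\theta$** if it has periodic solutions with $\|d\|_\infty\le\theta K$, with only isolated zeros of $s$, and with $\sup_t\|u(t)\|/K$ arbitrarily small. Such a ratio is not admissible.

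**Theorem 2.** *There is an absolute constant $c_*>0$ such that, for $0<p<2$,*
$$
1+c_*E(p)\le\frac1{\bar\kappa(p)}\le\frac1{\kappa(p)}\le1+E(p).\tag{4}
$$
*For every weight of order $p$, the loop oscillates at every ratio $\theta>\bar\kappa(p)$. Moreover, $2/3\le\kappa(1)<4/5$, and*
$$
\kappa(p)=\frac{7\zeta(3)}{\pi^2}(2-p)+O\big((2-p)^2\big)\qquad(p\to2).\tag{5}
$$

### 3.3 Flatter weights

Define
$$
H(\lambda)=\int_0^1\psi(x)\frac{\cosh(\sqrt\lambda\,x)}{\sqrt\lambda\sinh\sqrt\lambda}\,dx
=\sum_{n\ge0}\frac{e_n(1)\langle\psi,e_n\rangle}{\lambda+n^2\pi^2}.
$$

**Theorem 3.** *Let $\psi=(1-x)^2h$, with $h$ Hölder continuous and $h(1)$ arbitrary. Assume that*
$$
c_\psi:=2h(1)+\alpha\beta H(\gamma)\ne0 .
$$
*Then no $\theta>0$ is admissible. If $c_\psi>0$, the loop oscillates at every positive ratio.*

**Remark 1.** The form $(1-x)^2h$ includes all orders $p\ge2$ and all smooth, compactly supported weights. If $\alpha\beta>0$ and $0\le\psi\not\equiv0$, then $c_\psi>0$. For such a weight with compact support, the relative degree is exactly two because of the elliptic equation. For the uncoupled heat equation it would be infinite. ▲

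## 4. Proofs of the main results

By scaling, take $K=1$. Write $\varepsilon=p/2$, so that $r=1+\varepsilon$, and let
$$
I^rW(t)=\frac1{\Gamma(r)}\int_0^t(t-\tau)^{r-1}W(\tau)\,d\tau .
$$

### 4.1 The transfer function

Let $R_\lambda=(\lambda-A)^{-1}$ and $\Sigma=\{|\arg\lambda|\le3\pi/4,\ |\lambda|\ge R_0\}$, with $R_0$ large. On $\Sigma$, $|\lambda-\lambda_n|$ is comparable to $|\lambda|+n^2$. Summing over the modes gives
$$
\|R_\lambda B\|\le C|\lambda|^{-3/4}\ \ (\lambda\in\Sigma),\qquad
\|u(t)\|\le C\big(\|u_0\|+t^{3/4}\|w\|_\infty\big)\ \ (t\le1).\tag{6}
$$
We have $s=f+k*w$, where $f(t)=\langle\psi,e^{tA}u_0\rangle$ and $k$ has Laplace transform $G(\lambda)=\langle\psi,R_\lambda B\rangle$.

**Lemma 1.** *In the setting of Theorem 1, put $c=\Gamma(p+1)h(1)$. In that of Theorem 3, put $p=2$ and $c=c_\psi$. There are $\nu>0$ and a real, locally integrable $m$ such that*
$$
G=c\lambda^{-r}(1+\hat m),\quad |\hat m(\lambda)|\le C|\lambda|^{-\nu}\ \text{ on }\Sigma,\qquad k*w=c\,I^r(w+m*w).
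$$

*Proof.* Up to an exponentially small error, $H(\lambda)=\lambda^{-1/2}\int_0^1\psi(1-y)e^{-\sqrt\lambda y}dy$. Hence, for some $\nu>0$,
$$
H(\lambda+\rho)=\Gamma(p+1)h(1)\lambda^{-r}+O(|\lambda|^{-r-\nu}).
$$
Next,
$$
G(\lambda)-H(\lambda+\rho)=\sum_n\frac{\alpha\beta\,e_n(1)\langle\psi,e_n\rangle}{(\gamma+n^2\pi^2)(\lambda-\lambda_n)(\lambda+\rho+n^2\pi^2)} .
$$
Replacing the last two factors of the denominator by $\lambda^2$ gives $\alpha\beta H(\gamma)\lambda^{-2}$. By Cauchy–Schwarz, the error is at most
$$
C|\lambda|^{-2}\sum_n|\langle\psi,e_n\rangle|\min\{(1+n^2)^{-1},|\lambda|^{-1}\}\le C|\lambda|^{-11/4}.
$$
This bounds $\hat m$, after decreasing $\nu$. Inversion along a sectorial contour gives $|m(t)|\le Ct^{\nu-1}$ for $t\le1$. ∎

### 4.2 The model problem

Let $0<p<2$. A **$\theta$-motion** is a function $z=I^rW$ on an interval $[0,T]$ such that $|W|\le1+\theta$ and
$$
|W+\operatorname{sign}z|\le\theta\quad\text{a.e. on }\{t>1:z(t)\ne0\}.
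$$
**Define $\kappa(p)$** as the supremum of those $\theta\in[0,1)$ for which there is $L>1$, independent of $T$, such that every $\theta$-motion vanishes on $[L,T]$.

We may assume $z(T)=0$. Otherwise, continue $W$ by a constant of sign opposite to $z(T)$ until $z$ vanishes. This happens because the old input contributes $O(t^\varepsilon)$ and the new one a multiple of $(t-T)^r$.

The components $J=(a,b)$ of $\Omega=\{z\ne0\}$ are the *excursions*. Each has a length $\ell=\ell_J$ and a sign $\sigma_J$. They may accumulate arbitrarily. If $|W|\le2$, the formula $\dot z=I^\varepsilon W$ and Rolle's theorem give
$$
|\dot z(t)-\dot z(t')|\le5|t-t'|^\varepsilon,\qquad
|\dot z|\le5\ell^\varepsilon\ \text{ and }\ |z(t)|\le5\ell^\varepsilon\operatorname{dist}(t,\partial J)\ \text{ on }J.\tag{7}
$$

The first lemma turns the past into an additional input. Note that $\Gamma(-r)>0$.

**Lemma 2.** *Let $W$ be bounded and $z(a)=0$. Then $z\mathbf 1_{t>a}=I^r[(W-\mu_a)\mathbf 1_{t>a}]$, where*
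$$
\mu_a(t)=\frac1{\Gamma(-r)}\int_0^a\frac{z(\tau)\,d\tau}{(t-\tau)^{1+r}}=O\big((t-a)^{-\varepsilon}\big).
$$

*Proof.* The function $g=z\mathbf 1_{[0,a]}$ is Lipschitz, which gives the bound on $\mu_a$. The continuous function $I^{1-\varepsilon}\dot g$ equals $\int_0^tW$ on $[0,a]$. For $t>a$, its derivative is $\mu_a$, by integration by parts. Applying $I^\varepsilon$ gives $g=I^r[W\mathbf 1_{t<a}+\mu_a\mathbf 1_{t>a}]$. Subtract this from $z$. ∎

The next inequality is of Kato type. It replaces the usual identity $\frac d{dt}|z|=\dot z\operatorname{sign}z$. On $J=(a,b)$, put
$$
\chi_J(t)=2\Big(\frac{b-t}{\ell}\Big)^{\varepsilon}-1\in[-1,1].
$$
This choice is suggested by the two-sided exit formula for one-sided stable processes (Bertoin, 1996, Ch. VII).

**Lemma 3.** *Let $W$ be bounded and $z(T)=0$. Put $M(t)=\Gamma(-r)^{-1}\int_0^t|z(\tau)|(t-\tau)^{-1-r}d\tau$. Then*
$$
\int_{(0,T)\setminus\Omega}M\,dt\le\sum_J\int_J\sigma_JW\chi_J\,dt.
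$$

*Proof.* For $J=(a,b)$, set
$$
M_J(t)=\frac{\mathbf 1_{t>b}}{\Gamma(-r)}\int_J\frac{|z(\tau)|\,d\tau}{(t-\tau)^{1+r}},\qquad
N_J=\int_b^\infty M_J=\frac{\varepsilon}{\Gamma(1-\varepsilon)}\int_J\frac{|z(\tau)|\,d\tau}{(b-\tau)^r}.
$$
By (7), rescaled to the bound on $W$, we have $N_J\le C\ell_J$. So $\tilde M=\sum_JM_J$ is integrable. It equals $M$ a.e. outside $\Omega$, and it dominates $|\mu_a|$ on $J$.

By Lemma 2, $|z|=I^r[g\mathbf 1_J]$ on $J$, where $g=\sigma_J(W-\mu_a)$. The condition $z(b)=0$ gives $\int_Jg\,(b-t)^\varepsilon dt=0$. Integration by parts gives
$$
\int_Jg=\frac1{\Gamma(1-\varepsilon)}\int_J\frac{\sigma_J\dot z(\tau)}{(b-\tau)^\varepsilon}\,d\tau=-N_J .
$$
Therefore
$$
N_J=\int_Jg\chi_J\le\int_J\sigma_JW\chi_J+\int_J\tilde M .
$$
Sum over $J$, use $\int_0^T\tilde M\le\sum_JN_J$, and subtract $\int_\Omega\tilde M$. ∎

The averages of $\chi_J$ and $|\chi_J|$ over $J$ are, respectively,
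$$
\chi_1=\frac{1-\varepsilon}{1+\varepsilon},\qquad
\chi_2=\frac{1-\varepsilon+2\varepsilon2^{-1/\varepsilon}}{1+\varepsilon}=(1+E(p))\chi_1 .
$$

**Lemma 4.** *Let $|W|\le2$. Suppose that, for constants $d_0$ and $\theta\ge0$, we have $|W+\operatorname{sign}z-d_0|\le\theta$ a.e. on $\Omega\cap(1,T)$. If*
$$
\eta:=(1-|d_0|)\chi_1-\theta\chi_2>0,
$$
*then $z=0$ on $[1+5/\eta,T]$. In particular, $\kappa(p)\ge1/(1+E(p))$.*

*Proof.* Continuing with $W=d_0-\operatorname{sign}z(T)$ if necessary, assume $z(T)=0$. We may also assume $T\ge1+5/\eta$. On $(0,1)$ we have $|W+\operatorname{sign}z-d_0|\le4$. Lemma 3 therefore gives
$$
\int_{(0,T)\setminus\Omega}M+\eta|\Omega|\le4 .
$$
So some $a\in[1,1+5/\eta]$ satisfies $z(a)=0$ and $M(a)<\eta$.

For all $t>a$, $|\mu_a(t)|\le M(a)$. Apply Lemma 3 to $z\mathbf 1_{t>a}$, whose input is $(W-\mu_a)\mathbf 1_{t>a}$. This gives $0\le(M(a)-\eta)\,|\Omega\cap(a,T)|$. Hence $z=0$ after $a$. ∎

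The sharp constant in (5) needs a second argument. It combines the diffusive representation of $I^\varepsilon$ (Montseny, 1998) with hole filling (Widman, 1971). Put $d\Pi(y)=\pi^{-1}\sin(\pi\varepsilon)\,y^{-\varepsilon}dy$ on $(0,\infty)$, so that
$$
\int e^{-yt}d\Pi=\frac{t^{\varepsilon-1}}{\Gamma(\varepsilon)},\qquad
\int\frac{d\Pi}{\lambda+y}=\lambda^{-\varepsilon},\qquad
\int\frac{y\,d\Pi}{y^2+\xi^2}=\frac{\cos(\pi\varepsilon/2)}{\xi^{\varepsilon}} .\tag{8}
$$

**Lemma 5.** *Let $1\le p<2$ and $0\le\theta<1$. If $\theta+20\theta^2<8\varepsilon(1-\theta)^2|P(0)|$, then $\kappa(p)\ge\theta$.*

*Proof.* Put $\delta=1-\varepsilon$. Choose $\theta'\in(\theta,1)$ with
$$
\eta:=2\varepsilon(1-\theta')^2|P(0)|-\theta'/4-5\theta'^2>0 .
$$
Let $z$ be a $\theta$-motion with $z(T)=0$ and $T\ge1$. For a zero $a$ of $z$, define
$$
V=W-\mu_a,\qquad \varphi_y(t)=\int_a^te^{-y(t-\tau)}V(\tau)\,d\tau,\qquad D(t)=\int y\,\varphi_y(t)^2\,d\Pi(y).
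$$
Then $\dot\varphi_y+y\varphi_y=V$ and $\dot z=\int\varphi_y\,d\Pi$ on $(a,T)$. Multiply the first equation by $\varphi_y$ and integrate in $t$ and $y$. Fubini's theorem applies because $V=O((t-a)^{-\varepsilon})$. We obtain $\int_a^TD\le\int_a^TV\dot z$. Since $\dot z=0$ a.e. outside $\Omega$,
$$
\sum_{J\subset(a,T)}\Big(D_J-\int_JV\dot z\Big)\le0,\qquad D_J:=\int_JD.\tag{9}
$$

*Step 1: if $|V+\sigma_J|\le\theta'$ on $J$, its term in (9) is at least $\eta\ell^r$.*

Let $g\ge0$ solve $y^2g-g''=1$ on $J$, with zero boundary values. Then $\int_J(yg-g')^2=\int_Jg$, so
$$
(1-\theta')\int_Jg\le\Big|\int_JVg\Big|=\Big|\int_J\varphi_y(yg-g')\Big|\le\|\varphi_y\|_{L^2(J)}\Big(\int_Jg\Big)^{1/2}.
$$
The sine expansion gives $\int_Jg=\sum_{n\text{ odd}}8\ell(n\pi)^{-2}\big(y^2+(n\pi/\ell)^2\big)^{-1}$. With (8), this yields
$$
D_J\ge2(1-\theta')^2|P(0)|\,\ell^r.\tag{10}
$$

Now split $\dot z=\int\varphi_y\,d\Pi$ at $y=1/\ell$, and use $\dot\varphi_y=V-y\varphi_y$ in the lower part. We have
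$$
\int_0^{1/\ell}d\Pi\le\ell^{-\delta},\qquad \int_0^{1/\ell}y\,d\Pi\le\delta\ell^{-1-\delta},\qquad \int_{1/\ell}^\infty\frac{d\Pi}y\le2\delta\ell^\varepsilon .
$$
By Cauchy–Schwarz, $\dot z=g_1+g_2+g_3$ on $J$, where

- $g_1$ has Lipschitz constant at most $(1+\theta')\ell^{-\delta}$;
- $g_2$ has variation at most $(\delta\ell^{-\delta}D_J)^{1/2}$;
- $\|g_3\|_{L^1(J)}\le(2\delta\ell^rD_J)^{1/2}$.

A $1$-Lipschitz function of mean zero on $J$ has $L^1$ norm at most $\ell^2/4$. Indeed, its positive and negative parts have equal integrals, and one of them lives on a set of measure at most $\ell/2$. Since $\dot z$ has mean zero on $J$, subtracting the means of the $g_i$ gives
$$
\int_J|\dot z|\le\tfrac14(1+\theta')\ell^r+4(\delta\ell^rD_J)^{1/2}.
$$
Hence
$$
\int_JV\dot z=\int_J(V+\sigma_J)\dot z\le(\theta'/4+5\theta'^2)\ell^r+\delta D_J .
$$
Together with (10), this proves Step 1.

*Step 2: every term in (9) is at least $-C_1\ell^r$, where $C_1$ depends only on $p$.*

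For $\tau<a$, (7) gives $|z(\tau)|\le|\dot z(a)|(a-\tau)+5(a-\tau)^r$. Thus
$$
|\dot\mu_a(t)|\le C|\dot z(a)|(t-a)^{-r}+C(t-a)^{-1}.
$$
Let $t\in J$, and let $x\le t-a$ be its distance from the left end of $J$. Since $|\dot z(a)|\le5\ell^\varepsilon+5(t-a)^\varepsilon$, we get $|\dot\mu_a(t)|\le C(\ell^\varepsilon x^{-r}+x^{-1})$. Also $|z(t)|\le5\ell^\varepsilon x$. Therefore
$$
\int_JV\dot z=\int_JW\dot z+\int_J\dot\mu_az\le C_1\ell^r .
$$

*Step 3: iteration.*

For a zero $a$, put $F(a)=\sum_{J\subset(a,T)}\ell_J^r$. By (7), $|z|\le5F(a)$ on $[a,T]$. Suppose that $a'\ge\max\{a,1\}$ is a zero and $|\mu_a|\le\theta'-\theta$ on $(a',T)$. Then (9) and Steps 1–2 give
$$
\eta F(a')\le C_1\big(F(a)-F(a')\big),\quad\text{so}\quad F(a')\le qF(a),\qquad q=\frac{C_1}{C_1+\eta}<1.\tag{11}
$$

If $z$ has no zero in $[1,t]$, then $(1-\theta)(t-1)^r<2(t^r-(t-1)^r)$. So the first zero $a_0\ge1$ is at most some $L_0=L_0(p,\theta)$. Since $\mu_0=0$, (11) with $a=0$ and $a'=a_0$ gives $F(0)\le F_0:=(1+C_1/\eta)L_0^r$.

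Put $a_{-1}=0$ and $\Delta_j=\Delta q^{j/(2r)}$. For $j\ge0$, let $a_{j+1}$ be the first zero at or after $\min\{a_j+\Delta_j,T\}$. We claim that $F(a_j)\le q^jF_0$ if $\Delta$ is large.

Assume this for $j\le n$. If $a_n+\Delta_n\ge T$, then $F(a_{n+1})=0$. Otherwise, let $t\ge a_n+\Delta_n$ and $0\le j\le n$. The interval $[a_{j-1},a_j]$ lies at distance at least $\Delta_j$ from $t$, and $|z|\le5q^{j-1}F_0$ on it. Hence
$$
|\mu_{a_n}(t)|\le CF_0q^{-1}\Delta^{-r}\sum_{j\ge0}q^{j/2}\le\theta'-\theta
$$
for a suitable $\Delta$, independent of $n$, $z$ and $T$. Now (11) completes the induction.

Finally, $a_{j+1}-a_j\le\Delta_j+(q^jF_0)^{1/r}$. So the $a_j$ converge to a time that is bounded independently of $z$ and $T$, and $z$ vanishes after that time. ∎

### 4.3 Proof of Theorem 1

Lemma 4 gives $\kappa(p)>0$. The bound $\kappa(p)<1$ is obtained in Section 4.4 from Steps 1–3 below.

*Step 1: reaching.* Assume $\theta<\kappa(p)$, or assume case ii). We claim that there is $\tau_0\in(0,1/3]$ such that, for each $\tau\in(0,\tau_0]$, some $\Lambda(\tau)>0$ satisfies
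$$
\|u_0\|\le\Lambda(\tau)\quad\Longrightarrow\quad s=0\ \text{ on }[\tau,3\tau_0].\tag{12}
$$

In the first case, choose $\theta_1>0$ with $\theta+\theta_1<\kappa(p)$. Let $L$ be the extinction time of $(\theta+\theta_1)$-motions. Choose $\tau_0$ with $2\|m\|_{L^1(0,3\tau_0)}\le\theta_1/2$.

Put $\tau_1=\tau/L$. Let $\xi$ be smooth, zero near $0$, and equal to $1$ on $[\tau_1,\infty)$. By Lemma 1,
$$
z:=c^{-1}(k*w+\xi f)=I^rW,\qquad W=w+m*w+c^{-1}I^{2-r}(\xi f)''.
$$
The semigroup is analytic, so the last term is at most $C(\tau)\|u_0\|$ on $[0,3\tau_0]$. For small $u_0$, it follows that $|W-w|\le\theta_1$. Also $z=s/c$ after $\tau_1$, and $c>0$. Hence $\tau_1^{-r}z(\tau_1\,\cdot)$ is a $(\theta+\theta_1)$-motion, which proves (12).

In case ii), take $\theta_1=(1-\theta)\chi_1/(4\chi_2)$, and also require $\varpi(3\tau_0)\le\theta_1$. Lemma 4 applies with $d_0=d(0)$ and deviation $2\theta_1$. The same argument then works with $L=1+10/((1-\theta)\chi_1)$.

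*Step 2: the sliding phase.* We claim that there are $C$ and $\alpha_1\in\mathbb R$ such that, for every $T$,
$$
s=0\ \text{ on }[0,T]\quad\Longrightarrow\quad\|u(t)\|\le Ce^{-\alpha_1t}\|u_0\|\quad(\tau_0/2\le t\le T),\tag{13}
$$
with $\alpha_1>0$ if $\psi$ is minimum phase.

Replace $w$ by zero after $T$ and take Laplace transforms:
$$
\hat u=U(\lambda)u_0+\frac{\hat s(\lambda)}{G(\lambda)}R_\lambda B,\qquad
U(\lambda)u_0:=R_\lambda u_0-\frac{\langle\psi,R_\lambda u_0\rangle}{G(\lambda)}R_\lambda B .
$$
In a right half-plane, the term containing $\hat s$ is $O(|\lambda|^2e^{-T\operatorname{Re}\lambda})$. Its inverse transform is therefore supported in $[T,\infty)$.

The function $U$ is meromorphic, and it is polynomially bounded on $\Sigma$. So it has finitely many poles in each right half-plane. The pair $(\phi,w_0)=(Uu_0,-\langle\psi,R_\lambda u_0\rangle/G)$ solves $(\lambda-A)\phi-Bw_0=u_0$ and $\langle\psi,\phi\rangle=0$. At a pole, its leading Laurent coefficient is a nonzero solution of the homogeneous equations. For a minimum-phase weight, all poles thus have negative real part.

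Choose $-\alpha_1$ to the right of all poles. Invert along a long segment of $\operatorname{Re}\lambda=-\alpha_1$, continued by two rays in $\Sigma$ with directions $e^{\pm3\pi i/4}$. This gives (13).

*Step 3: continuation.* It suffices to prove (3) for small $\tau\le\tau_0/2$. Let $\|u_0\|\le\min\{\Lambda(\tau),\tau\}$. By (6), $\|u(\tau)\|\le C\tau^{3/4}$. By (12), $s$ vanishes from time $\tau$ up to a maximal time $T^*\ge3\tau_0$.

Suppose that $T^*<T$. Applying (13) from time $\tau$ gives
$$
\|u(T^*-2\tau_0)\|\le C\max\{1,e^{-\alpha_1T}\}\,\tau^{3/4}\le\Lambda(\tau_0)
$$
if $\tau$ is small. Then (12), started at $T^*-2\tau_0$, extends the sliding to $T^*+\tau_0$. This contradiction proves (3).

If $\alpha_1>0$, the choice of $\tau$ does not depend on $T$. Sliding is then permanent, and (13) gives the decay of $u$ and of $v=\beta(\gamma-\partial_{xx})^{-1}u$.

*Step 4: necessity.* Admissibility passes to smaller ratios, so it suffices to consider $\kappa(p)<\theta'<\theta<1$. There are $\theta'$-motions $z_j$ and times $L_j\to\infty$ with $z_j(L_j)\ne0$.

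Fix $\tau\le1$ with $\|m\|_{L^1(0,\tau)}\le(\theta-\theta')/4$. Rescale $z_j=I^rW_j$ so that the time $L_j$ becomes $\tau$, and the time $1$ becomes $\tau_j=\tau/L_j$. The solution of $w+m*w=W_j$ on $[0,\tau]$ satisfies $|w-W_j|\le\theta-\theta'$.

Apply this input to (1) from rest. Then $s=cz_j$, and
$$
w\in-\operatorname{Sign}(s)+[-\theta,\theta]\quad\text{a.e. on }[\tau_j,\tau].
$$
From time $\tau_j$ on, this is a closed-loop solution with $\|d\|_\infty\le\theta$. Its initial state $u(\tau_j)$ tends to zero by (6). Yet $s\ne0$ after the elapsed time $\tau-\tau_j$, which lies in $[\tau/2,\tau]$ for large $j$. Hence $\theta$ is not admissible. ∎

### 4.4 Proof of Theorem 2

*A periodic motion.* Following Tsypkin (1984), we start from the square wave $Q(t)=\operatorname{sign}\sin\pi t$. The function $P\in C^1$ is its periodic integral of order $r$, and $P(t+1)=-P(t)$.

By (8), $P'$ is the $\Pi$-integral of the periodic solutions of $\dot\varphi+y\varphi=Q$. On $[0,1]$, these equal $y^{-1}\big(1-2e^{-yt}/(1+e^{-y})\big)$. Thus, on $(0,1)$,
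$$
0<P''(t)=\int\frac{2e^{-yt}}{1+e^{-y}}\,d\Pi\le\frac{2t^{\varepsilon-1}}{\Gamma(\varepsilon)},\tag{14}
$$
and $P''$ is decreasing there. The series gives $P(0)<0$ and $P'(0)<0$. So $P$ attains the value $-\|P\|_\infty<P(0)$ at some $t_*\in(0,1)$. In particular, $0<\bar\kappa<1$.

Set
$$
Z=-P+\bar\kappa P(\cdot+t_*),\qquad W=-Q+\bar\kappa Q(\cdot+t_*).
$$
Then $Z(0)=Z(1)=0$. Moreover, $Z''<0$ a.e. on $(0,1)$, because $P''$ is positive and decreasing there and negative on $(1,2)$. Hence $\operatorname{sign}Z=Q$.

*Transfer to the plant.* Write $W=\sum_{n\text{ odd}}W_ne^{in\pi t}$, where $|W_n|\le C/|n|$. For small $\ell>0$, define
$$
w_n=\frac{W_n}{1+\hat m(in\pi/\ell)},\qquad w=\sum w_ne^{in\pi t/\ell},\qquad u=\sum w_ne^{in\pi t/\ell}R_{in\pi/\ell}B .
$$
This is a real periodic mild solution of (1). By (6) and Lemma 1,
$$
\|u(t)\|\le C\ell^{3/4},\qquad s=c\ell^rZ(\cdot/\ell),\qquad\|w-W(\cdot/\ell)\|_\infty\le C\ell^\nu .
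$$
It satisfies (2) with $d=w+\operatorname{sign}s$, and $\|d\|_\infty\le\bar\kappa+C\ell^\nu$. So the loop oscillates at every $\theta>\bar\kappa$. Steps 1–3 of Section 4.3 now imply $\kappa\le\bar\kappa<1$. Together with Lemma 4, this proves the last two inequalities in (4).

*The first inequality in (4).* Put
$$
b_0=\tfrac12\Gamma(r)|P'(0)|=2\Gamma(r)\sin(\pi\varepsilon/2)\sum_{n\ge1\text{ odd}}(n\pi)^{-r}.
$$
Integrating (14) gives $b_0\le1/2$ and, on $[0,1]$,
$$
P(t)\le P(0)-\frac{2(rb_0t-t^r)}{\Gamma(r+1)} .
$$
At $t=b_0^{1/\varepsilon}$, this yields
$$
\frac1{\bar\kappa}-1\ge\frac{2\varepsilon\,b_0^{1+1/\varepsilon}}{\Gamma(r+1)|P(0)|}.
$$
As a function of $\varepsilon\in(0,1]$, $b_0$ is positive and continuous, and $b_0=\frac12+O(\varepsilon)$ near zero. So $b_0^{1+1/\varepsilon}$ is at least an absolute constant times $2^{-1/\varepsilon}$. Since $|P(0)|\le C(1-\varepsilon)$, the inequality follows.

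*The case $p=1$.* Here $E(1)=1/2$, so $\kappa(1)\ge2/3$. The nonzero terms of the series for $P(1/4)$ alternate in sign, so
$$
\bar\kappa(1)\le\frac{|P(0)|}{|P(1/4)|}\le\frac{(1-2^{-5/2})\zeta(5/2)}{\sqrt2\,(1-5^{-5/2})}<0.796 .
$$

*The limit $p\to2$.* With $\delta=1-p/2$, the series give
$$
8|P(0)|=\frac{14\zeta(3)}{\pi^2}\delta+O(\delta^2),\qquad |P(1/2)|=\frac18+O(\delta).
$$
Hence $\kappa\le\bar\kappa\le8|P(0)|+O(\delta^2)$. Lemma 5 gives $\kappa\ge8|P(0)|-O(\delta^2)$. This proves (5). ∎

### 4.5 Proof of Theorem 3

Lemma 1 holds with $r=2$ and $c=c_\psi$.

If $c>0$, take $W=-Q$. Its periodic second integral $Z$ equals $t(1-t)/2$ on $[0,1]$, so $\operatorname{sign}Z=Q$. The transfer step of Section 4.4 gives periodic solutions with $\|u\|\le C\ell^{3/4}$ and $\|d\|_\infty\le C\ell^\nu$. Let $\ell\to0$.

If $c<0$, the input $w=-1$, applied from rest, gives $s(t)=|c|t^2(1+o(1))/2>0$ for small $t>0$. This is a closed-loop solution with $u_0=0$ and $d=0$, and it violates (3). ∎

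## 5. Example

Take the parameters of Labbadi and Lamrani (2025): $\gamma=\frac14$, $\rho=\frac13$, $\alpha=\frac14$, $\beta=\frac12$. Then $\lambda_0=\frac16$, and $\lambda_n<0$ for $n\ge1$. The weight $\psi=1-x$ has order one, and
$$
G(\lambda)=\frac1{\lambda-\lambda_0}\sum_{n\ge1\text{ odd}}\frac4{n^2\pi^2}\,\frac{\lambda_0-\lambda_n}{\lambda-\lambda_n}.
$$
Each summand has positive real part when $\operatorname{Re}\lambda\ge0$. Also $e_0(1)\ne0$ and $\langle\psi,e_0\rangle\ne0$. So $\psi$ is minimum phase, and the theorems give the following for a disturbance bound $d_{\max}>0$.

- If $K>1.5\,d_{\max}$, every solution with sufficiently small $\|u_0\|/K$ slides after a finite time and decays exponentially.
- If $K\le1.25\,d_{\max}$, suitable periodic disturbances sustain arbitrarily small oscillations.
- For their disturbance $d=\sin20t$, the first conclusion holds for every $K>1$.

If $1-x$ is replaced by $(1-x)^2$, or by a nonnegative smooth bump, the oscillations exist for every gain.

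## 6. Conclusions

Boundary sliding mode control of (1) does not require $\psi(1)\ne0$. A zero of any order $p<2$ is allowed. It costs the gain factor $1/\kappa(p)$ against measurable disturbances, and no such factor against disturbances with a known modulus of continuity. From order two on, nondegenerate weights have no margin.

Two points remain open. We have not determined whether $\kappa(p)=\bar\kappa(p)$, although the two agree to first order as $p\to2$. Theorem 3 also does not cover the case $c_\psi=0$.
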